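# CURVATURE IMPOSES A SHARP 1/L DEPTH LAW ON FRÉCHET-MEAN NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network of weighted Fréchet means has no activation functions, so curvature is its only source of nonlinearity. It is known that two such layers cannot always be fused into one. We determine what every further layer is worth. For a fixed number of inputs in a small ball of radius $\rho$, every network can be replaced by one of depth $L$ with uniform error $O(\rho^3/L)$, whatever its original depth and width. At every point of nonzero curvature this rate is optimal, already for three inputs and against replacements of unlimited width. Both bounds hold at finite radius and for all $L$ simultaneously. It follows that the depth hierarchy is strict at every level: for each $L$, one three-input network of depth $L+1$ has an exact depth-$L$ replacement precisely on flat domains. Where the sectional curvatures at a point are not all equal, as for positive-definite matrices, the same rate is optimal even if the replacement is chosen after seeing the input.

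## 1 INTRODUCTION

ManifoldNet builds deep models for manifold-valued data by stacking weighted Fréchet means, with no activation between layers (Chakraborty et al., 2022). In Euclidean space such a stack is a single weighted average. The design therefore relies on curvature to make depth useful.

Anonymous (2027) established the first case of this principle. A three-input block of depth two equals a single mean exactly when the domain is flat, and the discrepancy is cubic in the input radius. That result leaves open whether depth matters after the second layer. The cubic discrepancy has only finitely many coefficients, so a wide network of small depth might conceivably reproduce every deeper one. This leads to the following question.

> *If a Fréchet-mean network may be replaced by any network of depth $L$, however wide, how much accuracy must be lost?*

Our contributions are:

- **A compression theorem.** Every network has a depth-$L$ replacement with fixed weights and uniform error $O(\rho^3/L)$.
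- **A matching lower bound.** Near any curved point and for $L\ge2$, some three-input network of depth at most $5L$ is at distance $\Omega(\rho^3/L)$ from all networks of depth $L$.
- **A strict hierarchy.** Depth $L+1$ is more expressive than depth $L$ for every $L$, with a witness that does not depend on the manifold.
- **The same law for input-conditioned weights.** On manifolds such as the symmetric positive-definite (SPD) matrices, attention-like weights cannot improve the rate.

**Related work.** The closest work is Anonymous (2027), which compares networks with one mean. It also gives a cubic recursion for general trees, a one-layer error bound that grows with the original depth, and an SPD obstruction to one input-conditioned layer. Depth separations for ReLU networks restrict the width of the shallower model (Telgarsky, 2016; Safran, 2026); ours do not. Boukhateb et al. (2026) study barycentric hulls and sparse approximation of single barycenters.

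Several of our tools have precedents. Nested barycenters were studied as discrete martingales by Émery & Mokobodzki (1991), Picard (1994) and Arnaudon (1995). Our basic estimate adapts the small-data contraction argument of Tevzadze (2008). The perturbation in the lower bound was suggested by the Jacobi-field argument of Lytchak & Petrunin (2021) for geodesics in the boundary of a convex set. The question of a rate in the number of layers parallels the question of a rate in the number of rounds for information complexity (Braverman et al., 2013). The upper bound uses mollification, as in the analysis of piecewise constant controls (Krylov, 1999; Jakobsen et al., 2019), Markov realization of occupation measures (Kurtz & Stockbridge, 1998), and adjoint error analysis (Giles & Süli, 2002). The versions needed here are proved in the appendices.

## 2 FRÉCHET NETWORKS AND THE COMPRESSION OBJECTIVE

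### 2.1 Networks of means

Let $\mathcal M$ be a smooth Riemannian manifold of dimension $d\ge2$, with distance $\mathrm d$. Our curvature convention makes $\langle R(X,Y)Y,X\rangle$ the sectional curvature of an orthonormal pair.

Every point $p$ is the center of a *local mean domain* $U$. This is a strongly convex normal ball in which every weighted mean

$$\mathcal B_\theta(x_1,\dots,x_k)=\arg\min_{z\in U}\sum_i\theta_i\,\mathrm d(z,x_i)^2$$

exists and is the only solution of the Karcher equation $\sum_i\theta_i\operatorname{Log}_zx_i=0$. For small $\rho$, means of points in the closed ball $B_\rho$ about $p$ remain in $B_\rho$ (Karcher, 1977; Afsari, 2011). We write $x\#_ty=\mathcal B_{(1-t,t)}(x,y)$ and $\#=\#_{1/2}$.

A *network* on $m$ inputs is a finite rooted tree. Its leaves carry labels in $\{1,\dots,m\}$, with repetition allowed. Each internal node returns a mean of its children with fixed positive weights summing to one. The *depth* is the length of the longest root-to-leaf path. Layered models with shared nodes unfold into such trees without changing depth.

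Let $\mathcal N_L$ be the set of networks of depth at most $L$, and let $\mathcal N=\bigcup_L\mathcal N_L$. Arity and size are unrestricted. The *effective weight* of an input is the sum of the path products over the leaves carrying its label.

### 2.2 What counts as a depth-$L$ replacement?

Put $\mathrm d_\rho(F,G)=\sup_{x\in B_\rho^m}\mathrm d(F(x),G(x))$. We study two errors:

$$\mathcal E_L(\rho)=\sup_{F\in\mathcal N}\ \inf_{G\in\mathcal N_L}\mathrm d_\rho(F,G),\qquad \mathcal E_L^{\rm ad}(\rho)=\sup_{F\in\mathcal N}\ \sup_{x\in B_\rho^m}\ \inf_{G\in\mathcal N_L}\mathrm d(F(x),G(x)).$$

The first measures static compression. In the second, both the weights and the architecture may depend arbitrarily on the input. Clearly $\mathcal E_L^{\rm ad}\le\mathcal E_L$.

## 3 CURVATURE DETERMINES THE PRICE OF REMOVING DEPTH

In all statements, $\rho_0>0$ and $c>0$ depend only on the metric near $p$. The constant $C_m$ may also depend on $m$.

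**Theorem 3.1 (Sharp depth law).** *Let $m\ge3$, $L\ge1$ and $0<\rho\le\rho_0$. Then*

$$\mathcal E_L(\rho)\le C_m\frac{\rho^3}{L}.$$

*If $R_p\ne0$, then also*

$$\mathcal E_L(\rho)\ge c\,\frac{\rho^3}{L},$$

*and the lower bound is witnessed by a three-input network of depth at most $5\max\{L,2\}$.*

A small ball therefore has only two possible behaviors. If it is flat, one layer is exact. Otherwise the lower bound applies around a curved interior point, and $\mathcal E_L$ has order $1/L$.

**Why the rate cannot be improved.** A random walk from the root to a leaf sees the node values as a manifold-valued martingale. We split each step into two copies displaced by $\pm t$ in a transverse direction. The displacements cancel in flat space. In curved space they move the output by order $\rho^3t$ times the normalized variance of the step, with error $O(\rho^3t^2)$. Over $L$ levels the gain is $\rho^3(ct-CLt^2)$, and we take $t$ of order $1/L$. Appendix B gives the proof.

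**Why the rate is attained.** Fusing consecutive groups of layers suggests only the rate $L^{-1/2}$, since there are $L$ groups, each with cubic error of order $L^{-3/2}$. We build a different martingale instead. After smoothing at scale $\delta$, the occupation measure of the original walk is reproduced exactly by about $\delta^{-2}$ nearly symmetric steps. Including an adjoint variable in the state makes the first-order effect of the smoothing cancel. The remaining error has order $\rho^3\delta^2$. Appendix C gives the proof.

**Theorem 3.2 (Every layer adds expressive power).** *Let $L\ge1$.*

*(a) There is a three-input network $F_L$ of depth $L+1$ with the following property. On any local mean domain $U$ of any manifold, $F_L$ agrees on $U^3$ with some network of depth at most $L$ if and only if $U$ is flat.*

*(b) If $R_p\neq0$ and $\rho\le\rho_0$, some three-input network of depth $L+1$ has $\mathrm d_\rho$-distance at least $c\rho^3/L^2$ from $\mathcal N_L$.*

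The case $L=1$ is due to Anonymous (2027).

## 4 FROM STATIC TO INPUT-CONDITIONED REPLACEMENTS

### 4.1 Adaptive weights

**Theorem 4.1 (Input-conditioned depth law).** *Let $m\ge3$ and $\rho\le\rho_0$. If the sectional curvatures at $p$ are not all equal, then for every $L\ge1$,*

$$c\rho^3/L\le\mathcal E_L^{\rm ad}(\rho)\le C_m\rho^3/L.$$

*If the sectional curvature is constant near $p$, then $\mathcal E_1^{\rm ad}(\rho)=0$.*

The first case includes SPD matrices of size at least two with the affine-invariant metric. The second includes spheres and hyperbolic spaces, where one adaptive layer replaces every static network.

### 4.2 What the law does not say

The upper bound cannot be made uniform in the number of inputs.

**Proposition 4.2 (Many inputs prevent compression).** *Let $R_p\ne0$, $\rho\le\rho_0$ and $m=2^n$, where $\log n>\pi(L+1)+1$. The complete binary midpoint tree on $m$ distinct inputs has $\mathrm d_\rho$-distance at least $c\rho^3$ from $\mathcal N_L$.*

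## 5 DISCUSSION, LIMITATIONS, AND CONCLUSION

**Practical reading of the theory.** For a fixed number of inputs near a curved point, a tolerance $\tau\ll\rho^3$ requires depth of order $\rho^3/\tau$ in the worst case, and this depth always suffices. Additional width cannot reduce that order.

**Limitations.** The results concern small balls, exact means and positive weights. The compression proof controls depth but gives no useful bound on width. We do not determine the optimal dependence on $m$, or whether the one-layer gap $L^{-2}$ is sharp. The paper is theoretical and makes no claim about training or downstream accuracy.

**Conclusion.** On a curved domain, no finite depth captures all Fréchet-mean networks. With the number of inputs fixed, what depth $L$ misses has order exactly $1/L$.

## A LOCAL GEOMETRY AND DEPTH-INDEPENDENT ESTIMATES

### A.1 Coordinates and conventions

Constants $c$, $C$ and $O(\cdot)$ depend only on the metric near $p$. Constants $C_m$ and $O_m(\cdot)$ may also depend on $m$. None depends on a tree, on $L$ or on $\rho$. We decrease $\rho_0$ finitely many times, always independently of $m$.

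In normal coordinates at $p$, the metric is $g_yu=u-\frac13R_p(u,y)y$ up to order two in $y$. The function $\frac12\mathrm d(y,z)^2$ is $\frac12|y-z|^2-\frac16\langle R_p(y,z)z,y\rangle$ up to order four (see Pennec, 2019). Since $\operatorname{Log}_yz=-\operatorname{grad}_y\frac12\mathrm d(y,z)^2$, we obtain the Taylor expansion

$$\operatorname{Log}_y(y+u)=u+\tfrac13R_p(y,u)u+O\big((|y|+|u|)^4\big).\tag{1}$$

From now on, $y$ represents the point $\operatorname{Exp}_p(\rho y)$. Put $\varepsilon=\rho^2$ and $A=\sqrt d$. On $\{|y|\le A\}$, distance is comparable to $\rho|y-y'|$. In these coordinates,

$$\operatorname{Log}_y(y+u)=u+\varepsilon h(y,u).$$

Multiply $h$ by a fixed smooth cutoff equal to one for $|y|,|u|\le16A$. By (1), $h$ and all its derivatives are bounded uniformly in $\rho$. Also $h(y,0)=0$ and $\partial_uh(y,0)=0$. Hence

$$|\partial_y^i\partial_u^jh|\le C_{ij}|u|^{\max(2-j,0)},\qquad h(y,u)=\tfrac13R_p(y,u)u+O(\rho|u|^2),\tag{2}$$

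the second estimate holding where the cutoff is one.

### A.2 Networks as martingales

Walk down a tree from its root $o$, choosing children according to the node weights. Let $T$ be the time at which a leaf is reached, and let $P_v$ be the probability of visiting $v$. We also allow countable trees with $T<\infty$ almost surely.

For a function $X$ on the nodes, write $X_k$ for its value at time $k$ and $\Delta X_k=X_{k+1}-X_k$. Sums run over $k<T$. The symbol $\mathbb E_k$ denotes conditional expectation at time $k$, and $\mathbb E_v$ refers to the walk started at $v$. An increment under $\mathbb E_v$ without a sum is the first increment.

If $\mathbb E\sup_k|X_k|^2<\infty$, expanding $\Delta|X|^2$ gives

$$\mathbb E|X_0|^2+\mathbb E\sum|\Delta X_k|^2\le\mathbb E|X_T|^2+2\,\mathbb E\sum|X_k|\,|\mathbb E_k\Delta X_k|.\tag{3}$$

We use the complete, submultiplicative norm

$$\|X\|=\sup_v|X_v|+\sup_v\Big(\mathbb E_v\sum|\Delta X_k|^2\Big)^{1/2}.$$

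For a function $f$ on the edges, put $(\Pi f)_v=\mathbb E_v\sum f_k$. By (3), $\|\Pi f\|\le3\sup_v\mathbb E_v\sum|f_k|$. Define $\Psi(Y)=\Pi h(Y,\Delta Y)$.

Given leaf values $y_l$ with $|y_l|\le A$, put $\mu_v=\mathbb E_vy_T$, so that $\|\mu\|\le2A$. For a process of finite norm with these leaf values, the Karcher equations $\mathbb E_v[\Delta Y+\varepsilon h(Y_v,\Delta Y)]=0$ are equivalent to

$$Y=\mu+\varepsilon\Psi(Y).\tag{4}$$

**Lemma A.1 (Uniform regularity).** *The map $\Psi$ and each of its derivatives are bounded on bounded sets, uniformly over trees. For $\rho\le\rho_0$ the following hold.*

*(a) Equation (4) has a unique solution with $\|Y\|\le8A$. On a finite tree it consists of the node values of the network. Moreover,*

$$Y_o=\mu_o+\frac\varepsilon3\,\mathbb E\sum R_p(\mu_k,\Delta\mu_k)\Delta\mu_k+O(\varepsilon\rho).\tag{5}$$

*(b) As a function of the leaf values with the supremum norm, $(Y-\mu)/\varepsilon$ and each of its derivatives are bounded in $\|\cdot\|$, uniformly over trees.*

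*(c) Let $f$ be a function on the leaves with $|f|\le1$ and $\mathbb Ef=0$. For $|t|\le1/4$, change the node weights so that leaf $l$ has probability $(1+tf_l)P_l$. The new output is $Y_o+tn+O(\varepsilon t^2)$, where $n=\mathbb E[fy_T]+O(\varepsilon)$ does not depend on $t$.*

*Proof.* By (2), every term in a derivative of $h(Y,\Delta Y)$ is bounded by a product containing at least two increments, of $Y$ or of the directions of differentiation. Apply Cauchy–Schwarz to two of them, and bound the other factors by supremum norms. This bounds the derivatives of $\Psi$ and their Taylor remainders.

For small $\varepsilon$, the right side of (4) is therefore a contraction on the ball of radius $8A$. On a finite tree, uniqueness in the Karcher equation identifies the solution with the network, from the leaves upward. Since $\|Y-\mu\|\le C\varepsilon$, replacing $\Psi(Y)$ by $\Psi(\mu)$ and using (2) gives (5). The inverse of $I-\varepsilon D\Psi(Y)$ has norm at most two, so implicit differentiation gives (b).

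For (c), put $\Lambda_v=1+t\,\mathbb E_vf$. The weight of an edge $vv'$ is multiplied by $\Lambda_{v'}/\Lambda_v$. In terms of the original walk, the new Karcher equations become

$$Y^t_v=\Lambda_v^{-1}\,\mathbb E_v\Big[\Lambda_Ty_T+\varepsilon\sum\Lambda_{k+1}h(Y^t_k,\Delta Y^t_k)\Big].$$

We have $\|\Lambda-1\|\le1/2$. Hence $\|\Lambda^{-1}\|\le2$, and its $t$-derivatives are bounded. The term without $\varepsilon$ has norm at most $5A$. The same contraction argument bounds the first two $t$-derivatives of $Y^t$. At the root $\Lambda_o=1$, so the term without $\varepsilon$ is affine in $t$. This proves (c). □

By uniqueness, replacing a subtree by a leaf carrying its value does not change the solution elsewhere.

**Lemma A.2 (Energy and stability).** *Let $Y$ be the solution in Lemma A.1. Let $e$ be a process for which $\mathbb E\sup_k|e_k|^2$ and*

$$\mathcal D=\mathbb E|e_0|^2+\mathbb E\sum\big(|\Delta e_k|^2+|e_k|^2|\Delta Y_k|^2\big)$$

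*are finite. Then*

$$\mathcal D\le C\Big(\mathbb E|e_T|^2+\mathbb E\sum|e_k|\,|\mathbb E_k\Delta e_k|\Big).\tag{6}$$

*In particular, two solutions on the same tree satisfy*

$$|Y_o-Y'_o|\le C_0\big(\mathbb E|Y_T-Y'_T|^2\big)^{1/2}.\tag{7}$$

*Proof.* Let $S$ be the bracket in (6), and let $S'=\mathbb E\sum|e|^2|\Delta Y|^2$. Inequality (3) bounds the other terms of $\mathcal D$ by $2S$. For $X=e\otimes Y$,

$$|e|^2|\Delta Y|^2\le2|\Delta X|^2+C|\Delta e|^2,$$

$$|\mathbb E_k\Delta X|\le C\big(|\mathbb E_k\Delta e|+\mathbb E_k[|\Delta e||\Delta Y|]+\varepsilon|e|\,\mathbb E_k|\Delta Y|^2\big).$$

Applying (3) to $X$ gives $S'\le C(S+\sqrt{SS'}+\varepsilon S')$. This proves (6).

For $e=Y-Y'$, which is bounded, (2) gives

$$|e|\,|\mathbb E_k\Delta e|\le C\varepsilon\,\mathbb E_k\big[|\Delta e|^2+|e|^2|\Delta Y|^2\big].$$

Absorbing this term in (6) proves (7). □

**Lemma A.3 (Finite approximation).** *The function computed by a countable labeled tree is a uniform limit of finite networks whose walk lengths are stochastically no larger.*

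*Proof.* Choose finitely many leaves of total mass at least $1-\tau$, and give all other leaves label 1. By (7), the output changes by $O(\sqrt\tau)$. A subtree with no chosen leaf now computes $x_1$. At each ancestor of a chosen leaf, merge all such child subtrees into one leaf. □

## B LOWER BOUNDS

### B.1 A scalar observable

In Sections B.1–B.3 it suffices to treat three inputs, since additional inputs can be set equal to the third. Choose orthonormal $X_1,X_2\in T_p\mathcal M$ and a linear functional $\ell$ with

$$\ell\big(R_p(X_1,X_2)X_1\big)=\ell\big(R_p(X_1,X_2)X_2\big)=1.\tag{8}$$

If their plane has sectional curvature $K\ne0$, then $\ell=\langle\,\cdot\,,X_1-X_2\rangle/K$ works.

Let $a_v$ and $b_v$ be the probabilities that the walk from $v$ ends at labels 1 and 2. Put $s=a+b$ and

$$J(G)=\mathbb E\sum(a\,\Delta b-b\,\Delta a)\Delta s,\qquad Q(G)=\mathbb E\sum ab\,(\Delta s)^2.$$

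These quantities do not depend on the manifold. Define

$$\Phi(G)=\frac3\varepsilon\,\ell\big(G(X_1,X_2,0)-G(X_1,0,0)-G(0,X_2,0)\big).$$

Means of points on a line through $0$ are linear averages, so the last two outputs are $a_oX_1$ and $b_oX_2$. Equations (5) and (8) give

$$\Phi(G)=J(G)+O(\rho),\qquad|\Phi(F)-\Phi(G)|\le C\rho^{-3}\mathrm d_\rho(F,G).\tag{9}$$

**Lemma B.1 (Interior variation).** *The functional $J$ is bounded. There is an absolute constant $q_0>0$ such that $J(G)\ge1/32$ implies $Q(G)\ge q_0$.*

*Proof.* Each of $a,b,s$ is a martingale in $[0,1]$, so its expected sum of squared increments is at most $1/4$. Put $w=a\Delta b-b\Delta a$. Then $\mathbb E\sum w^2\le1/2$, which bounds $J$.

Let $0<\kappa<1$. On steps starting with $a\le\kappa$, we have $w^2\le2\kappa^2(\Delta b)^2+2(\Delta a)^2$. From the first time that $a\le\kappa$, the expected sum of $(\Delta a)^2$ is at most $\kappa$. These steps therefore contribute at most $3\kappa$ to $\mathbb E\sum w^2$. The same holds for $b\le\kappa$. On all other steps $ab\ge\kappa^2$. Cauchy–Schwarz gives

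$$J\le\tfrac12\sqrt{6\kappa}+\kappa^{-1}\sqrt{Q/2}.$$

Choose $\kappa$ so that the first term is $1/64$. □

### B.2 Gaining from one node

**Lemma B.2 (Transverse splitting).** *Let $y=\mathcal B_\theta((y_i)_i)$ and $u_i=y_i-y$. Suppose that $y_i^\pm=y_i\pm tn_i+O(\varepsilon t^2)$, where $n_i=n+O(\varepsilon)$, $|n|\le1$ and $0<t\le1$. Suppose all these points have norm at most $A$. Then*

$$\mathcal B_\theta\Big(\big(\mathcal B_\theta(y^+)\#y_i^-\big)_i\Big)=y+\frac{\varepsilon t}4\sum_i\theta_iR_p(n,u_i)u_i+O\Big(\varepsilon t\rho\sum_i\theta_i|u_i|^2+\varepsilon t^2\Big).$$

*Proof.* The left side is a network in the variables $y_i^\pm$, and it equals $y$ when $y_i^\pm=y_i$. By Lemma A.1(b), its first derivative is bounded and its second derivative is $O(\varepsilon)$. It remains to compute its derivative in the direction $(n_i,-n_i)$.

Use unscaled normal coordinates centered at $y$, with the frame transported from $p$. Let $z_i$ and $\nu_i$ represent $y_i$ and $n_i$. Put

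$$R_i=R_y(\cdot,z_i)z_i,\qquad \bar R=\sum\theta_iR_i,\qquad \bar\nu=\sum\theta_i\nu_i.$$

In these coordinates, $\operatorname{Log}_0z=z$ and $0\#z=z/2$ exactly. Expansion (1) shows that $w\#z$ has cubic Taylor polynomial $\frac12(w+z)+\frac1{12}R_y(w,z)(z-w)$. Thus, at $w=0$,

$$\partial_w\operatorname{Log}_wz_i=-I+\tfrac13R_i+O(|z_i|^3),\qquad\partial_w(w\#z_i)=\tfrac12I+\tfrac1{12}R_i+O(|z_i|^3).$$

Since $|z_i|,|\nu_i|\le C\rho$, the following velocities are correct up to $O(\rho^2\sum\theta_i|z_i|^2)$. The inner mean has velocity $\bar\nu+\frac13\bar R\bar\nu$. The weighted average of the midpoint velocities is

$$\tfrac12\big(\bar\nu+\tfrac13\bar R\bar\nu\big)+\tfrac1{12}\bar R\bar\nu-\tfrac12\bar\nu=\tfrac14\bar R\bar\nu.$$

The outer mean multiplies this average by $I+O(\rho^2)$. Finally, the change between the two normal charts has Jacobian $I+O(\rho)$, and $R_y=R_p+O(\rho)$. Rescaling proves the formula. □

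### B.3 Gaining from all levels

**Proposition B.3 (Improvement by depth).** *If $G\in\mathcal N_L$ and $J(G)\ge1/32$, there is $G^*\in\mathcal N_{5L}$ with $\Phi(G^*)\ge\Phi(G)+c/L$.*

*Proof.* Fix $0<t\le1/(4L)$. Working upward, we construct a network $G_v^*$ with the same effective weights as the subtree at $v$. Leaves are unchanged. If $v$ has children $v_i$ and weights $\theta_i$, set

$$\bar G_v=\mathcal B_\theta\big((G^*_{v_i})_i\big),\qquad N_i=\bar G_v\#G^*_{v_i}.$$

The Karcher equation gives $\mathcal B_\theta((N_i)_i)=\bar G_v$.

The effective weights $a_i',b_i'$ of $N_i$ are at least $a_v/2$ and $b_v/2$. On the leaves of $N_i$ labeled 1, 2 and 3, define $f$ to be $a_vb_v/(2a_i')$, $-a_vb_v/(2b_i')$ and $0$, respectively. Take $f=0$ if $a_vb_v=0$. Then $|f|\le1$ and $\mathbb Ef=0$. Let $N_i^\pm$ be the networks given by Lemma A.1(c) at $\pm t$, and put

$$G_v^*=\mathcal B_\theta\Big(\big(\mathcal B_\theta(N^+)\#N_i^-\big)_i\Big).$$

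The two reweightings cancel in the effective weights. Each original level becomes five levels, so $G^*=G_o^*\in\mathcal N_{5L}$.

Evaluate at $(X_1,X_2,0)$. Let $Y_v$, $Y_v^*$ and $\bar Y_v$ be the values of the original subtree, of $G_v^*$ and of $\bar G_v$. We regard all three as processes on the original tree. Lemma B.2 applies with

$$n_v=\tfrac12a_vb_v(X_1-X_2),\qquad u_i=\tfrac12(Y^*_{v_i}-\bar Y_v)+O\big(\varepsilon|Y^*_{v_i}-\bar Y_v|^2\big).$$

It shows first that $g_v=Y_v^*-\bar Y_v$ is $O(\varepsilon t)$. We may therefore replace $Y^*_{v_i}-\bar Y_v$ by $\Delta Y^*$ in its conclusion, obtaining

$$g_v=\frac{\varepsilon t}{16}\,\mathbb E_vR_p(n_v,\Delta Y^*)\Delta Y^*+O\big(\varepsilon t\rho\,\mathbb E_v|\Delta Y^*|^2+\varepsilon t^2\big).\tag{10}$$

The Karcher equation for $\bar Y_v$ reads

$$\mathbb E_v[\Delta Y^*+\varepsilon h(Y_v^*,\Delta Y^*)]=-g'_v,\qquad g'_v=g_v+O(\varepsilon|g_v|).$$

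Thus $g'$ also satisfies (10), and

$$Y^*=\mu+\varepsilon\Psi(Y^*)+\Pi g'.$$

We have $|Y^*|\le A$ and $|\mathbb E_v\Delta Y^*|\le C\varepsilon(\mathbb E_v|\Delta Y^*|^2+t^2)$. Since $Lt^2\le t$, inequality (3) gives $\|Y^*\|\le C$. It follows that $\|\Pi g'\|\le C\varepsilon t$ and $\|Y^*-\mu\|\le C\varepsilon$. Subtracting (4) and using the Lipschitz bound on $\Psi$ gives $\|Y^*-Y\|\le C\varepsilon t$. Consequently,

$$Y_o^*-Y_o=(\Pi g')_o+O(\varepsilon^2t)=\frac{\varepsilon t}{16}\,\mathbb E\sum R_p(n_k,\Delta\mu_k)\Delta\mu_k+O(\varepsilon\rho t+\varepsilon Lt^2).$$

By (8), $\ell(R_p(X_1-X_2,\Delta\mu)\Delta\mu)=(\Delta s)^2$. Hence

$$\Phi(G^*)-\Phi(G)=\tfrac3{32}\,t\,Q(G)+O(\rho t+Lt^2).$$

Apply Lemma B.1, and take $t=\tau/L$ with $\tau$ and $\rho_0$ small constants. □

*Proof of the lower bound in Theorem 3.1.* Put $S_L=\sup_{\mathcal N_L}\Phi$, which is finite by (9) and Lemma B.1. Direct calculation gives $J((x_1\#x_3)\#x_2)=1/16$. For $L\ge2$ and small $\rho$, networks in $\mathcal N_L$ that nearly attain $S_L$ therefore have $J\ge1/32$. Proposition B.3 yields

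$$S_{5L}\ge S_L+c/L.\tag{11}$$

Choose $F\in\mathcal N_{5L}$ with $\Phi(F)\ge S_L+c/(2L)$, and apply (9). The case $L=1$ follows from the case $L=2$. □

*Proof of Theorem 3.2.* (a) Let $j_L(\omega)$ be the supremum of $J$ over networks in $\mathcal N_L$ with effective weights $\omega$. The value of $J$ is the weighted average of its values on the child subtrees, plus a term depending only on the root weights and the children's effective weights. Thus the function $j_{L+1}$ is obtained from $j_L$ by an operation that does not depend on $L$.

If $j_{L+1}=j_L$, then $j_k=j_L$ for all $k\ge L$. But letting $\rho\to0$ in (11) on the unit sphere gives $\sup j_{5k}>\sup j_k$ for all $k\geq2$. Hence some $F_L\in\mathcal N_{L+1}$, with effective weights $\omega$, satisfies $J(F_L)>j_L(\omega)$.

Suppose that $G\in\mathcal N_L$ agrees with $F_L$ near a curved point. Radial inputs show that $G$ has effective weights $\omega$. Letting $\rho\to0$ in (9) gives $J(G)=J(F_L)$, a contradiction. Conversely, a flat local mean domain is isometric to a convex Euclidean domain, where every network is one mean.

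(b) Let $\gamma=\sup_{F\in\mathcal N_{L+1}}\inf_{G\in\mathcal N_L}\mathrm d_\rho(F,G)$. In a network of depth $k+1>L$, the subtrees rooted at level $k-L$ have depth at most $L+1$. Replace them by depth-$L$ approximants. By (7), this lowers the depth by one at a cost of at most $C\gamma$, up to an arbitrarily small error. At most $10L$ such steps move the witness of Theorem 3.1 into $\mathcal N_L$. Therefore $10LC\gamma\ge c\rho^3/L$. □

### B.4 Adaptive weights and many inputs

*Proof of Theorem 4.1.* The upper bound follows from Theorem 3.1.

If sectional curvature is not constant on the planes in $T_p\mathcal M$, its derivative is nonzero at some plane. Moving $X_1$ or $X_2$ toward a normal vector $Z$ gives the derivatives $2\langle R_p(X_1,X_2)X_2,Z\rangle$ and $-2\langle R_p(X_1,X_2)X_1,Z\rangle$. So, for some normal $Z$, the functional $\langle R_p(X_1,X_2)\,\cdot\,,Z\rangle$ is nonzero on the plane. Rotate the basis until this functional takes the same value on $X_1$ and $X_2$.

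A multiple $\ell$ of $\langle\,\cdot\,,Z\rangle$ now satisfies (8) and vanishes on the plane. Then $\Phi(G)=3\varepsilon^{-1}\ell(G(X_1,X_2,0))$ depends on a single input. Inequality (11) gives the lower bound at that input.

In constant curvature, use a projective chart, in which geodesics are straight. There $\operatorname{Log}_yx$ is a positive multiple of $x-y$. By the Karcher equation, the means of given points are exactly their Euclidean convex combinations. Every network output is therefore a single mean with input-dependent weights. □

*Proof of Proposition 4.2.* Label the inputs by $\sigma\in\{\pm1\}^n$, so that step $i$ of the midpoint tree $F$ reveals $\sigma_i$. For any network, identify a function of the terminal label with its martingale, and put

$$\mathcal T(f,g,k)=\mathbb E\sum(f\Delta g-g\Delta f)\Delta k.$$

This form is antisymmetric in $f,g$ and has zero cyclic sum. Thus $3\mathcal T(f,g,k)=S(f;g,k)-S(g;f,k)$, where $S(f;g,k)=\mathcal T(f,g,k)+\mathcal T(f,k,g)$ is the polarization of $\mathcal T(f,g,g)$.

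Apply (5) to the inputs $x_\sigma=f(\sigma)X_1+g(\sigma)X_2$ with $|f|,|g|\le1/2$. The $X_1$-component of its curvature term is $\varepsilon K\mathcal T(f,g,g)/3$, and radial inputs determine $\mu_o$. Hence, on functions bounded by one,

$$|\mathcal T_F-\mathcal T_G|\le C\big(\rho^{-3}\mathrm d_\rho(F,G)+\rho\big).$$

Suppose that the right side is at most $1/2$ for some $G\in\mathcal N_L$. For $i\ne j$ we have $\mathcal T_F(\sigma_i,\sigma_j,\sigma_i\sigma_j)=\operatorname{sgn}(j-i)$. In $G$, let $a^i$ be the martingale of $\sigma_i$. Then

$$\mathcal T_G(\sigma_i,\sigma_j,\sigma_i\sigma_j)=\sum_{k<L}\mathbb E\big[(\sigma_ia^i_k)(\sigma_j\Delta a^j_k)-(\sigma_i\Delta a^i_k)(\sigma_ja^j_k)\big]=\langle u_i,v_j\rangle$$

for Hilbert-space vectors of squared norm at most $L+1$. Hilbert's inequality says that the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. It follows that

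$$n(\log n-1)\le\frac12\sum_{i\ne j}\frac1{|j-i|}\le\sum_{i\ne j}\frac{\langle u_i,v_j\rangle}{j-i}\le\pi n(L+1),$$

contrary to the hypothesis. For small $\rho_0$ this proves the claim. □

## C COMPRESSION TO DEPTH $L$

Fix $\eta>0$ with $C_0\sqrt{4\eta}\le1/4$, where $C_0$ is the constant in (7). Fix a network $F$. The parameter $\delta>0$ will be sufficiently small in terms of $m$ and the metric.

### C.1 Node functions, small steps, and an adjoint

Parametrize the inputs coordinatewise by $x=\sin\vartheta$, with $\vartheta$ in the torus $\mathbb T^{md}$. This covers $B_\rho^m$ and keeps $|x_i|\le A$. Node values become functions on the torus.

Let $H$ be the Sobolev space of order $3md$, with vector or matrix values as needed. Multiplication is bounded on $H$. Its orthonormal trigonometric basis $(f_j)$, listed by increasing frequency, satisfies $\sup|f_j|\le C_mj^{-3}$.

By Lemma A.1(b), in any network all $\vartheta$-derivatives of $Y$ of order at most $3md$ have $\|\cdot\|$-norm at most $C_m$. Integrating over the torus gives

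$$\sum_vP_v\sigma_v\le C_m,\qquad\text{where }\sigma_v=\mathbb E_v\|\Delta Y\|_H^2.\tag{12}$$

We can write $h(y,u)=q(y,u)[u,u]$, where $q$ has bounded derivatives. The Karcher equation then gives $\|\mathbb E_v\Delta Y\|_H\le C_m\sigma_v$.

Define matrices $\Gamma_v(u)$ and $M_v(u)$, linear and quadratic in $u$ respectively, by

$$\Gamma_v(u)w=\partial_u^2h(Y_v,0)[u,w],\qquad M_v(u)w=\tfrac12\,\partial_y\partial_u^2h(Y_v,0)[w,u,u].$$

The *adjoint* $W=I+\varepsilon V$ is defined down the tree by $V_o=0$ and

$$\Delta V=W_v\big\{\Gamma_v(\Delta Y-\mathbb E_v\Delta Y)+\mathbb E_vM_v(\Delta Y)\big\}.\tag{13}$$

Put $Z=(Y,V)$.

**Lemma C.1 (Preparation).** *The function $F$ is the root value of a finite tree of means whose leaves carry functions computed by finite networks. With probability at least $1-2\eta$, the terminal function is an input. On this tree (12) holds, $\|\Delta Y\|_H\le\delta^2$, and*

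$$\|Z_v\|_H\le C_m,\qquad\|\Delta Z\|_H\le C_m\delta^2,\qquad\|\mathbb E_v\Delta Z\|_H+\mathbb E_v\|\Delta Z\|_H^2\le C_m\sigma_v.\tag{14}$$

*Proof.* For an edge $vv_i$ of $F$ and $0\le j\le n$, put $Y_{v,i,j}=Y_v\#_{j/n}Y_{v_i}$. We have the exact identities

$$Y_v=\mathcal B_\theta\big((Y_{v,i,1})_i\big),\qquad Y_{v,i,j}=Y_{v,i,j-1}\#Y_{v,i,j+1}\quad(0<j<n).$$

They describe a finite-state walk that almost surely reaches a leaf of $F$. For large $n$, all its increments have $H$-norm at most $\delta^2$. Unroll the walk until it has finished with probability at least $1-\eta$. Every state is computed by a finite network. The resulting tree is therefore the top of a finite network computing $F$, and (12) applies.

Equation (13) gives

$$\|\Delta V\|_H\le C_m(1+\|V_v\|_H)(\|\Delta Y\|_H+\sigma_v),\qquad\|\mathbb E_v\Delta V\|_H\le C_m(1+\|V_v\|_H)\sigma_v.$$

By concavity of the logarithm, $\mathbb E_v\Delta\log(1+\|V\|_H^2)\le C_m\sigma_v$. Cut each path when $\|V\|_H$ first exceeds a threshold $K$. By (12), this happens with probability at most $C_m/\log(1+K^2)$. Choose $K$ to make that probability at most $\eta$. The bounds (14) follow. □

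From now on, $v$, $P_v$ and $Z_v$ refer to this prepared tree.

### C.2 Exact coarsening of the smoothed walk

Let $\phi$ be the law of $\delta\sum_jj\,t_jf_j$, where the $t_j$ are independent with density $\frac12e^{-|t|}$. We regard $\phi$ as a measure on the separable Banach space of series $\sum z_jf_j$ with $\sum|z_j|j^{-3}<\infty$. This space contains $H$. Evaluated at any input, the noise is centered and has fourth moment $O_m(\delta^4)$. A superscript on a measure denotes translation.

For $u\in H$ we have $\sum|u_j|/j\le2\|u\|_H$. Hence the following series converges uniformly in $t$, and $\phi^u$ is equivalent to $\phi$:

$$\frac{d\phi^u}{d\phi}=\exp\sum_j\Big(|t_j|-\Big|t_j-\frac{u_j}{\delta j}\Big|\Big)\le\exp\frac{\langle\chi,u\rangle_H}\delta,\qquad\chi_j=\frac{\operatorname{sgn}t_j}j.$$

Here $\|\chi\|_H\le2$.

Let $\nu_v$ be the law of $\Delta Z$ at $v$. For small $\delta$ we have $\|\Delta Z\|_H\le\delta/2$. Using (14) and $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

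$$\phi*\nu_v\le(1+\kappa_v)\phi,\qquad\kappa_v:=C_m'\sigma_v/\delta^2\le1,$$

for a suitable fixed $C_m'\ge1$. Nodes with $\sigma_v=0$ have $\Delta Z=0$ and can be omitted from the sums below. At the other internal nodes, define probability measures

$$\psi_v=\frac{(1+\kappa_v)\phi-\phi*\nu_v}{\kappa_v},\qquad\lambda_v=\sum_{n\ge0}\frac{\kappa_v}{(1+\kappa_v)^{n+1}}\,\nu_v^{*n}.$$

Thus $\lambda_v$ is the law of a sum of $N$ independent copies of $\Delta Z$, where $N$ is geometric with mean $1/\kappa_v$. Telescoping the series gives

$$\psi_v*\lambda_v=\phi.\tag{15}$$

Put $\alpha_v=P_v\kappa_v\psi_v^{Z_v}$ at internal nodes and $\alpha_l=P_l\phi^{Z_l}$ at leaves. Let $\alpha$ be the sum of all these measures.

The *coarse chain* starts from $Z_0'\sim\beta:=\phi^{Z_o}$. At $Z_j'$ it chooses a mark $v_j$, equal to $v$ with probability $(d\alpha_v/d\alpha)(Z_j')$. If the mark is a leaf, it stops, and we set $T=j$. Otherwise it adds an independent increment with law $\lambda_{v_j}$. Its states are functions of the input, so its transition probabilities do not depend on the input at which they are evaluated.

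**Lemma C.2 (Occupation measure).** *For every mark $v$ and nonnegative measurable $f$,*

$$\mathbb E\sum_{j\le T}\mathbf 1_{\{v_j=v\}}f(Z_j')=\int f\,d\alpha_v.$$

*In particular, $\mathbb ET\le C_m\delta^{-2}$. The terminal mark has law $(P_l)$, and $Z_T'-Z_{v_T}$ is independent of it with law $\phi$.*

*Proof.* Let $\mathsf K$ be the transition kernel, killed on stopping. By definition of $\psi_v$,

$$\kappa_v\big(\phi^{Z_v}-\psi_v^{Z_v}\big)=\sum_i\theta_i\phi^{Z_{v_i}}-\phi^{Z_v}.$$

Multiply by $P_v$ and sum over the internal nodes. The right side telescopes to $\sum_l\alpha_l-\beta$. By (15), $\alpha\mathsf K=\sum_vP_v\kappa_v\phi^{Z_v}$. Thus $\alpha=\beta+\alpha\mathsf K$, and

$$\alpha=\sum_{j<n}\beta\mathsf K^j+\alpha\mathsf K^n.$$

Since $\alpha$ is finite, $\mathsf K^n1$ decreases to zero $\beta$-almost everywhere. Translates of $\phi$ by elements of $H$ are equivalent, so $\alpha\ll\beta$. Therefore $\alpha\mathsf K^n1\to0$, and $\alpha=\sum_j\beta\mathsf K^j$. This is the asserted identity. Finally, $\mathbb ET=\sum_vP_v\kappa_v\le C_m\delta^{-2}$ by (12). □

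**Lemma C.3 (Coarse increments).** *Let $(D,D')\sim\lambda_v$, evaluated at any fixed input. Then*

$$|\mathbb ED|\le C_m\varepsilon\delta^2,\qquad\mathbb E\big(|D|^4+|D'|^4\big)\le C_m\delta^4,\qquad\mathbb E[D+\varepsilon h(Y_v,D)]=O_m(\varepsilon\delta^4),\tag{16}$$

$$\mathbb ED'=W_v\,\mathbb EM_v(D)+O_m(\delta^4),\qquad\mathbb E|D'-W_v\Gamma_v(D)|^2\le C_m\delta^4.\tag{17}$$

*Proof.* For $k\le4$ we have $\mathbb E(N\sigma_v)^k\le C_m\delta^{2k}$. Expand a tensor power of the sum of $N$ copies. By (14), each distinct copy in a term contributes a factor $O_m(\sigma_v)$ to its expectation. Terms involving at least two copies therefore total $O_m(\delta^4)$. So do single-copy terms of degree three or four, because $|\Delta Z|\le C_m\delta^2$. This gives the fourth-moment bound, as well as

$$\mathbb ED^{\otimes2}=\kappa_v^{-1}\mathbb E_v(\Delta Y)^{\otimes2}+O_m(\delta^4),\qquad\mathbb ED^{\otimes3}=O_m(\delta^4).$$

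Taylor expansion in $u$ now yields $\mathbb Eh(Y_v,D)=\kappa_v^{-1}\mathbb E_vh(Y_v,\Delta Y)+O_m(\delta^4)$. The Karcher equation gives $\mathbb ED=-\varepsilon\kappa_v^{-1}\mathbb E_vh(Y_v,\Delta Y)$. This proves (16).

By (13), $\mathbb ED'=\kappa_v^{-1}W_v\mathbb E_vM_v(\Delta Y)$ and $D'-W_v\Gamma_v(D)=O_m(N\sigma_v)$. This proves (17). □

### C.3 The output of the coarse chain

Conditional on $(Z_0',v_0)$, the histories of the coarse chain form a countable tree, on which the walk almost surely stops. Give each leaf the function $Y_{v_T}$, *without* the noise. Let $\widetilde Y$ be the solution of (4) on this tree. The fixed-point iteration shows that it is measurable in the initial state.

**Proposition C.4 (Second-order accuracy).** *Uniformly over inputs,*

$$\mathbb E|\widetilde Y_0-F|^2\le C_m\delta^2,\qquad|\mathbb E\widetilde Y_0-F|\le C_m\varepsilon\delta^2.$$

*Proof.* Fix an input. Write

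$$Z_j'=(Y_j',V_j')=(Y_{v_j}+\xi_j,\ V_{v_j}+\zeta_j),\qquad e_j=\widetilde Y_j-Y_j'.$$

Then $e_T=-\xi_T$, and $w_j:=\xi_j+e_j=\widetilde Y_j-Y_{v_j}$ is bounded by $C$. The conditioning in $\mathbb E_j$ includes the mark $v=v_j$. The next increment of $Z'$ is $(D,D')$, so $\Delta\widetilde Y=D+\Delta e$. Put

$$r_j=\mathbb E_j\big[|\Delta e|^2+|e_j|^2|\Delta\widetilde Y|^2\big],\qquad b_j=\delta^4+|\xi_j|^4+|\zeta_j|^4.$$

By (15) and (16), the fourth moment of $\psi_v$ at this input is $O_m(\delta^4)$. Lemma C.2 therefore gives

$$\mathbb E\sum b_j\le C_m\delta^2.\tag{18}$$

It also shows that $\mathbb E\sum_{j\le T}(1+b_j)<\infty$, which justifies all summations below.

*Step 1: linearization.* Taylor's theorem and (2) give, for all vectors $w,D,f$,

$$h(Y_v+w,D+f)=h(Y_v,D)+M_v(D)w+\Gamma_v(D)f+O\big(|f|^2+|w|^2|D|^2+|D|^4\big).$$

We claim that

$$\big|\mathbb E_j\Delta e+\varepsilon\,\mathbb E_j[M_v(D)w_j+\Gamma_v(D)\Delta e]\big|\le\varepsilon(Cr_j+C_mb_j),\tag{19}$$

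$$(|e_j|+|\zeta_j|)\,|\mathbb E_j\Delta e|\le\varepsilon(Cr_j+C_mb_j).\tag{20}$$

Suppose first that $|\xi_j|+|\zeta_j|\le1$. Then $|e_j|\le C$. Using $|D|\le|\Delta\widetilde Y|+|\Delta e|$ for the $e_j$ term and (16) for the others, we get

$$\big(|e_j|^2+|\xi_j|^2+|\zeta_j|^2\big)\,\mathbb E_j|D|^2\le Cr_j+C_mb_j.\tag{21}$$

Insert the Taylor expansion into the Karcher equation

$$\mathbb E_j\big[D+\Delta e+\varepsilon h(Y_v+w_j,D+\Delta e)\big]=0.$$

Together with (16) and (21), this gives (19). Multiplying by the bounded quantity $|e_j|+|\zeta_j|$, and using $2xy\le x^2+y^2$ and (21), gives (20).

If instead $|\xi_j|+|\zeta_j|>1$, then $1+|e_j|+|\zeta_j|\le Cb_j$. Both terms on the left of (19) are $O_m(\varepsilon)$, by (16) and the boundedness of $h$, $w$ and $\widetilde Y$. So (19) and (20) hold in this case too.

*Step 2: energy.* Apply (6) conditionally on the initial state, and integrate. With $\mathcal D=\mathbb E|e_0|^2+\mathbb E\sum r_j$, equations (18) and (20) give $\mathcal D\le C_m\delta^2+C\varepsilon\mathcal D$. The last constant does not depend on $m$. Hence, for $\rho\le\rho_0$,

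$$\mathcal D\le C_m\delta^2.\tag{22}$$

Since $Z_0'-Z_o$ has law $\phi$, this proves the first assertion.

*Step 3: cancellation by the adjoint.* Put $W_j'=I+\varepsilon V_j'=W_v+\varepsilon\zeta_j$. Then

$$\Delta(W'e)=W_v\Delta e+\varepsilon\zeta_j\Delta e+\varepsilon D'e_j+\varepsilon D'\Delta e.$$

Take $\mathbb E_j$. Use (19) for the first term, (20) for the second, and (17) for the last two. The terms $M_v(D)e_j$ and $\Gamma_v(D)\Delta e$ cancel, leaving

$$\mathbb E_j\Delta(W'e)=-\varepsilon W_v\,\mathbb E[M_v(D)]\,\xi_j+O_m\big(\varepsilon(r_j+b_j)\big).$$

The matrix $W_v\mathbb E[M_v(D)]$ depends only on the mark and is $O_m(\delta^2)$. By (15), $\int\xi\,d\psi_v=-\mathbb ED=O_m(\delta^2)$. Lemma C.2 therefore bounds the expected sum of the main term by

$$C_m\varepsilon\delta^4\sum_vP_v\kappa_v\le C_m\varepsilon\delta^2.$$

Together with (18) and (22), this gives

$$\mathbb E[W_T'e_T]-\mathbb E[W_0'e_0]=O_m(\varepsilon\delta^2).$$

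At time $T$ the noise is centered and independent of the mark. Hence $\mathbb E[W_T'e_T]=-\varepsilon\mathbb E[\zeta_T\xi_T]=O_m(\varepsilon\delta^2)$.

At time zero, $\mathbb EY_0'=F$ and $\mathbb E|V_0'|^2\le C_m\delta^2$. By (22), $\mathbb E[W_0'e_0]=\mathbb E\widetilde Y_0-F+O_m(\varepsilon\delta^2)$. The second assertion follows. □

### C.4 From expected depth to maximal depth

*Proof of the upper bound in Theorem 3.1.* For large $L$, choose $\delta^2=C_m/L$, with the constant large enough that the coarse chain has $\Pr(T>L-1)\le\eta$. This is possible by Lemma C.2.

Sample $n$ independent initial states. In each resulting tree, attach to every non-input leaf a finite network computing its function. This gives countable networks $G_1,\dots,G_n$. Let $G$ be their equally weighted mean. By the Karcher equation, and by (7) applied to the root with all child values replaced by $F$,

$$\Big|G-\frac1n\sum_iG_i\Big|\le\frac{C\varepsilon}n\sum_i|G_i-G|^2\le\frac{C\varepsilon}n\sum_i|G_i-F|^2.$$

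The $G_i$ are uniformly bounded and uniformly Lipschitz in the input, by Lemma A.1. The strong law of large numbers therefore holds uniformly over inputs. By Proposition C.4 and Lemmas C.1 and C.2, some realization with large $n$ satisfies

$$\sup|G-F|\le C_m\varepsilon/L,\qquad\Pr(\text{the walk on }G\text{ takes more than }L\text{ steps})\le4\eta.$$

By Lemma A.3, we may take $G$ finite.

Let $E(L)$ be the worst-case error of depth-$L$ compression, measured in rescaled coordinates and uniformly over the torus. Replace every subnetwork rooted at an internal node of level $L$ in $G$ by a nearly optimal depth-$L$ approximant. The result has depth at most $2L$. The replaced nodes have total mass at most $4\eta$. By (7) and the choice of $\eta$,

$$E(2L)\le C_m\varepsilon/L+\tfrac14E(L).\tag{23}$$

By Lemma A.1, every network is within $C\varepsilon$ of the single mean with the same effective weights. Thus $E(L)\le E(1)\le C\varepsilon$, and (23) holds for all $L$ after enlarging $C_m$.

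The sequence $u_k=2^kE(2^k)$ satisfies $u_{k+1}\le2C_m\varepsilon+u_k/2$, so it is $O_m(\varepsilon)$. Monotonicity gives $E(L)\le C_m\varepsilon/L$ for every $L$. Returning to Riemannian distance multiplies the error by at most $C\rho$. Hence $\mathcal E_L(\rho)\le C_m\rho^3/L$. □
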